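# Double Block-Coordinate Methods for Worst-case Subpopulation Learning: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case subpopulation risk of a model is its largest expected loss over all subpopulations of a given size that are defined through the covariates. The optimal rate for minimizing this risk from i.i.d. data has been unknown: the existing training guarantee is relative to a more conservative surrogate. We determine the rate, including its logarithmic factor. Consider bounded convex Lipschitz losses, $d$ covariates and $\beta$-Hölder conditional risks, and put $a=\beta/(2\beta+d)$. Uniformly in the number of parameters, the minimax excess risk is $\Theta(n^{-a})$ if $d\le 2\beta$, and $\Theta(n^{-a}(\log n)^{a-1})$ if $d>2\beta$. The same rates hold when the law of the label may also shift, provided that the conditional distribution of the loss is Hölder smooth. No assumption is made on the covariate distribution. Our starting point is the primal-dual double block-coordinate method developed for two-way partial AUC, which we run with one block for every point of the covariate space.

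## 1 Introduction

A model with a small average loss can perform badly on a minority of the population. Duchi, Hashimoto and Namkoong (2023) therefore proposed minimizing the largest risk over all mixture components of the covariate distribution that have weight at least $\theta_0$. This objective, called marginal distributionally robust optimization (DRO), is the conditional value-at-risk (CVaR) of the conditional risk $\mathbb E[\ell\mid X]$.

The difficulty is that the conditional risk is never observed. A covariate value typically comes with a single label, and the worst subpopulation changes as the model is trained. Duchi et al. replace CVaR by a larger $L^q$ surrogate, $q>1$. They prove that their estimator's risk is at most the optimal *surrogate* value plus $O(n^{-(q-1)/(d+1)})$. For fixed $q$, this does not imply that the excess risk tends to zero. They also show that some deterioration with $d$ is unavoidable. Li, Mittal, Namkoong and Xia (2024) treat the exact risk, but only evaluate it for a fixed model. To our knowledge, the minimax rate of training has remained open.

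We settle this question using an idea from partial AUC maximization. Zhou, Wang, Thai and Yang (2025) minimize a CVaR of finitely many inner CVaRs. They give each block a primal threshold and a dual selection weight, and update both only when that block is sampled. We take the blocks to be the points of the covariate space and let each sample update the blocks near it. The dual weight learns whether a point belongs to the worst subpopulation. The primal threshold lets us also handle a shift in the law of the label, which we call *two-way shift*. Table 1 summarizes the results.

**Table 1.** Training guarantees from $n$ samples, where $a=\beta/(2\beta+d)$.

| Method | Data | Shift | Benchmark | Error |
|---|---|---|---|---|
| Duchi et al. (2023) | i.i.d. pairs | covariates | surrogate optimum | $O(n^{-(q-1)/(d+1)})$ |
| Zhou et al. (2025) | $m$ blocks, sampled repeatedly | two-way | true optimum | $O(\sqrt{m/n})$ |
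| Algorithm 1, $d\le2\beta$ | i.i.d. pairs | two-way | true optimum | $O(n^{-a})$, optimal |
| Algorithm 2, $d>2\beta$ | i.i.d. pairs | two-way | true optimum | $O(n^{-a}(\log n)^{a-1})$, optimal |

Our contributions are as follows.

- We give a single-pass double block-coordinate algorithm with excess risk $O(n^{-a})$. The bound holds for every smoothness, covariate distribution and number of parameters.
- For $d>2\beta$, we gain a factor $(\log n)^{1-a}$ by debiasing the two block variables. We use signed weights whose expectation is a probability measure, so the convexity argument remains valid.
- We prove matching lower bounds in both regimes.

## 2 Related Work

**Worst-case subpopulations.** The closest work is Duchi et al. (2023), discussed above. They already write the risk as a supremum over selection functions of $X$. Sahoo, Lei and Wager (2022) study conditional sampling bias and learn a covariate-dependent CVaR threshold together with the model. Our objective contains a function of each kind.

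**Compositional and min-max optimization.** The nested CVaR form of two-way partial AUC is due to Zhu et al. (2022). Wang and Yang (2025) analyze block-coordinate dual updates, and Zhou et al. (2025) add block-coordinate primal updates. These methods, like that of Hu et al. (2020), draw repeatedly from the inner distribution of a block. For i.i.d. pairs, Dai et al. (2017) learn a dual function in a kernel space. Ruszczyński and Yang (2024) and Smith and Ruszczyński (2026) track the conditional expectation in a parametric class. Kernel-weighted pointwise stochastic approximation goes back to Révész (1977). Our passage from regret to excess risk follows Nemirovski et al. (2009).

**Non-smooth functionals.** Debiasing by polynomial approximation and lower bounds by moment matching come from Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). We use both ideas. Here the debiased object must be an approximate subgradient, which calls for a positive approximation operator. Sampling with signed weights is familiar from quasi-probability simulation (Pashayan, Wallman and Bartlett, 2015).

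### 2.1 Notations and Definitions

We write $[t]_+=\max(t,0)$, and $\Pi$ denotes Euclidean projection. For a random variable $\xi\in[0,1]$,
$$\mathrm{CVaR}_\theta(\xi)=\min_{s\in[0,1]}\{s+\theta^{-1}\mathbb E[\xi-s]_+\}$$
is the mean of its upper $\theta$-tail, and a $(1-\theta)$-quantile attains the minimum (Rockafellar and Uryasev, 2002).

Let $\beta,L>0$ and $\bar\beta=\lceil\beta\rceil-1$. The Hölder class $\mathcal H$ consists of the functions $f:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,\bar\beta$ are bounded by $L$, and whose derivatives of order $\bar\beta$ are $(\beta-\bar\beta)$-Hölder with constant $L$. It is closed under averaging.

Throughout, $a=\beta/(2\beta+d)$. Constants $c,C$ depend only on $(\beta,d,L,\theta_0,\theta_1)$, which are known to the learner, and $n$ exceeds such a constant.

## 3 Primal-dual Double Block-Coordinate Algorithms for Subpopulation Shift

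We observe $n$ independent copies of $Z=(X,Y)\sim P$, with $X\in[0,1]^d$. The marginal of $X$ is $P_X$, and $P_x,\mathbb E_x$ refer to the conditional law given $X=x$. A model $w\in\mathcal W$ has loss $\ell(w;Z)\in[0,1]$. For $\theta_0\in(0,1)$ and $\theta_1\in(0,1]$, we minimize
$$F(w)=\mathrm{CVaR}_{\theta_0}\big(\rho(w,X)\big),\qquad \rho(w,x)=\mathrm{CVaR}_{\theta_1}\big(\ell(w;Z)\mid X=x\big).\tag{1}$$
This is the largest risk over test distributions whose likelihood ratio is at most $1/\theta_0$ for $X$ and at most $1/\theta_1$ for $Y$ given $X$. Marginal DRO is the case $\theta_1=1$. We write $F^*=\min_{\mathcal W}F$.

Define
$$g(w,s,x)=s+\theta_1^{-1}\mathbb E_x[\ell(w;Z)-s]_+,\qquad S(w,s,x)=P_x(\ell(w;Z)\ge s).$$
Then $\rho=\min_s g$, and minimizing (1) is equivalent to
$$\min_{w,\,s',\,s(\cdot)}\ \max_{y(\cdot)}\ \mathcal L(w,s',s,y):=s'+\frac1{\theta_0}\int y(x)\big(g(w,s(x),x)-s'\big)\,dP_X(x),\tag{2}$$
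where $s'$, $s(x)$ and $y(x)$ lie in $[0,1]$.

Problem (2) has the form studied by Zhou et al. (2025), with three new obstacles: (i) there is a continuum of blocks, and we cannot sample from a chosen one; (ii) using smoothness $\beta>1$ requires negative smoothing weights, so the smoothed objective need not be convex; (iii) $P_X$ is unknown and may be singular.

### 3.1 Algorithms

Both algorithms update $\mathbf u=(w,s')\in\mathcal U=\mathcal W\times[0,1]$ along
$$G(w,s,y;z)=\Big(\frac{y\,\mathbf 1\{\ell(w;z)\ge s\}}{\theta_0\theta_1}\,\partial\ell(w;z),\ \ 1-\frac y{\theta_0}\Big).$$

They also use the same smoothing kernel. Partition $[0,1]^d$ into $m=h^{-d}$ cubic cells of side $h$. For $x$ in a cell $Q$ with lowest corner $x_Q$, let $\phi(x)\in\mathbb R^r$ list the $r$ monomials of degree at most $\bar\beta$ in $(x-x_Q)/h$, each divided by $\sqrt r$. Thus $\|\phi\|\le1$. Set aside $N=\lfloor n/2\rfloor$ pilot covariates $X'_i$, let $\lambda=48r^2\log n$, and define
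$$M_Q=\lambda \mathrm{Id}+\sum_{i:X_i'\in Q}\phi(X_i')\phi(X_i')^\top,\qquad K(x,x')=N\phi(x)^\top M_Q^{-1}\phi(x')\quad(x,x'\in Q).\tag{3}$$
For points in different cells, $K(x,x')=0$.

**Stored block variables.** The first algorithm maintains $s(x)$ and $y(x)$ at every $x$.

> **Algorithm 1.** Let $T=n-N$, $\mathbf u_1\in\mathcal U$, $s_1\equiv0$ and $y_1\equiv1$. For $t=1,\dots,T$:
>
> 1. Take a fresh sample $Z_t$ and put $\ell_t=\ell(w_t;Z_t)$.
> 2. Set $\mathbf u_{t+1}=\Pi_{\mathcal U}\big(\mathbf u_t-\eta\,G(w_t,s_t(X_t),y_t(X_t);Z_t)\big)$.
> 3. For $x$ in the cell of $X_t$, set
> $$y_{t+1}(x)=\Pi_{[0,1]}\Big(y_t(x)+\alpha K(x,X_t)\big(s_t(x)+\theta_1^{-1}[\ell_t-s_t(x)]_+-s_t'\big)\Big),$$
> $$s_{t+1}(x)=\Pi_{[0,1]}\Big(s_t(x)-\alpha K(x,X_t)\,y_t(x)\big(1-\theta_1^{-1}\mathbf 1\{\ell_t\ge s_t(x)\}\big)\Big).$$
> Leave all other blocks unchanged.
>
> Return $\bar w=T^{-1}\sum_t w_t$.

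The kernel enters only the scalar block updates, and the model step always has a nonnegative weight. This resolves obstacle (ii).

For $\beta\le1$, the functions $s_t,y_t$ are constant on cells, so two numbers per cell represent them. In general, $s_t(X_t)$ and $y_t(X_t)$ are computed by replaying the stored triples $(X_j,\ell_j,s'_j)$ of that cell. This takes $O(n^2)$ scalar operations in total and no additional loss evaluations.

**Debiased block variables.** When $d>2\beta$, there are more cells than the number of model steps needed. A step can then spend a constant fraction of a cell's data on computing the block variables. The routine $\mathrm{Local}$, defined in Appendix A.3, does this in polynomial time. It returns a threshold $\hat s$, an estimate $\hat\rho$ of $\rho(w,x)$, and a signed weight $\Omega$.

If $\theta_1<1$, Algorithm 2 is run on the loss $(1-1/n)\ell+U/n$, where $U$ is an independent uniform variable on $[0,1]$ attached to each sample. This removes ties.

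> **Algorithm 2.** Let $T=\lfloor m/\log n\rfloor$ and $\mathbf u_1\in\mathcal U$. From the non-pilot data, reserve $Z_1,\dots,Z_T$ and disjoint batches $\mathcal D_1,\dots,\mathcal D_T$. The batch sizes are independent Poisson variables with means
> $$\nu_j=\frac{n}{16\,(1+(j-1)\log n)}.$$
> If the data do not suffice, return any model. Otherwise, for $t=1,\dots,T$:
>
> 1. Let $Q$ be the cell of $X_t$, and let $j_t$ count the points $X_1,\dots,X_t$ in $Q$.
> 2. Run $\mathrm{Local}$ at $(w_t,X_t)$ on the part of $\mathcal D_{j_t}$ in $Q$, obtaining $(\hat s,\hat\rho,\Omega)$.
> 3. With $\bar\Omega=\Pi_{[-n,n]}(\Omega)$, set
> $$\mathbf u_{t+1}=\Pi_{\mathcal U}\big(\mathbf u_t-\eta\,\bar\Omega\,G(w_t,\hat s,\mathbf 1\{\hat\rho>s_t'\};Z_t)\big).$$
>
> Return $\bar w=T^{-1}\sum_t w_t$.

## 4 Analysis

### 4.1 Assumptions

**Assumption 4.1.** The set $\mathcal W$ is a compact convex subset of the unit ball of $\mathbb R^p$. Each $\ell(\cdot;z):\mathcal W\to[0,1]$ is convex, with a measurable subgradient selection satisfying $\|\partial\ell\|\le1$.

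**Assumption 4.2.** If $\theta_1=1$, then $x\mapsto\mathbb E_x\ell(w;Z)$ lies in $\mathcal H$ for all $w$. If $\theta_1<1$, then $S(w,s,\cdot)\in\mathcal H$ for all $w$ and $s$.

In the second case, $x\mapsto\mathbb E_x[\ell-s]_+=\int_s^1S(w,t,x)\,dt$ also lies in $\mathcal H$ for $s\in[0,1]$. The minimax excess risk is
$$\mathfrak M_n=\sup_{p,\mathcal W,\ell}\ \inf_{\hat w}\ \sup_P\ \big(\mathbb E F(\hat w)-F^*\big),$$
where the suprema are subject to the two assumptions and $\hat w$ is any randomized estimator.

### 4.2 Smooth Case

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, Algorithm 1 with $h^{-1}=\lceil n^{1/(2\beta+d)}\rceil$, $\eta=T^{-1/2}$ and $\alpha=(mT)^{-1/2}$ satisfies*
$$\mathbb E F(\bar w)-F^*\le Cn^{-a}.$$

**Remark.** See Appendix A.2 for the proof. The theorem holds for all $\beta$ and $d$. The block regrets contribute $\sqrt{m/n}$, as they would for $m$ discrete blocks, and smoothing contributes $h^\beta$.

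### 4.3 Rough Case

**Theorem 4.4.** *Let $d>2\beta$ and $\zeta=(1-4a)/2>0$. Under Assumptions 4.1 and 4.2, Algorithm 2 with $h^{-1}=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$ and $\eta=(Tn^\zeta)^{-1/2}$ satisfies*
$$\mathbb E F(\bar w)-F^*\le Cn^{-a}(\log n)^{a-1}.$$

**Remark.** See Appendix A.3. Debiasing reduces the local error from $h^\beta$ to $h^\beta/\log n$, and raises the second moment of a step to $O(n^\zeta)$. For $d>2\beta$ there are enough cells to average out this variance.

### 4.4 Lower Bounds

**Theorem 4.5.** *The following bounds hold even when $P_X$ is uniform and the loss is affine in $w$.*

1. *If $d\le2\beta$, then $\mathfrak M_n\ge cn^{-a}$.*
2. *For all $\beta$ and $d$, $\mathfrak M_n\ge cn^{-a}(\log n)^{a-1}$, already with $p=1$.*

The proof is in Appendix A.4. Together, the three theorems give our main result.

**Corollary 4.6.** *For all $\beta,L>0$, $d\ge1$, $\theta_0\in(0,1)$ and $\theta_1\in(0,1]$,*
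$$\mathfrak M_n\asymp\begin{cases}n^{-\frac{\beta}{2\beta+d}},& d\le2\beta,\\[2pt] n^{-\frac{\beta}{2\beta+d}}\,(\log n)^{-\frac{\beta+d}{2\beta+d}},& d>2\beta.\end{cases}$$

**Remark.** For $\beta=1$ and $d=1,2,3$, the rates are $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/5}(\log n)^{-4/5}$.

## 5 Conclusion

We determined the minimax excess risk of convex learning under worst-case subpopulation shift, with or without a shift in the labels. Double block-coordinate updates give the optimal exponent in all cases and the exact rate for $d\le2\beta$. Debiased block variables give the exact rate for $d>2\beta$.

We have not optimized the dependence on $\theta_0$ and $\theta_1$. Also, Theorem 4.5(1) uses a number of parameters that grows with $n$. If $p$ is held fixed and $d\le2\beta$, our bounds differ by a factor $(\log n)^{1-a}$.

## A Proof

### A.1 Preliminary Lemmas

We use the standard regret inequality (Zinkevich, 2003). If $z_{t+1}=\Pi(z_t-\eta g_t)$ on a closed convex set, then every $z$ in that set satisfies
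$$\sum_t\langle g_t,z_t-z\rangle\le\frac{\|z_1-z\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{4}$$
The function $g(\cdot,\cdot,x)$ is jointly convex in $(w,s)$, with subgradient
$$\Big(\theta_1^{-1}\mathbb E_x\big[\mathbf 1\{\ell\ge s\}\partial\ell\big],\ \ 1-\theta_1^{-1}S(w,s,x)\Big).\tag{5}$$
Fix a minimizer $w^*$ of $F$, an optimal outer threshold $s'^*$, and measurable optimal inner thresholds $s^*(x)$ (conditional quantiles). Put $\mathbf u^*=(w^*,s'^*)$.

For the kernel (3), write $Kf(x)=\int K(x,x')f(x')\,dP_X(x')$, $\kappa=K1$ and $\omega(x)=K(x,x)$.

**Lemma A.1 (kernel).** *Suppose $m\lambda\le n$. There is a function $b\ge0$, computable from the pilot covariates, such that with probability at least $1-Cn^{-2}$ the following hold for all $x$, all cells $Q$ and all $f\in\mathcal H$:*

1. $\int K(x,x')^2dP_X(x')\le2\omega(x)$ *and* $\int_Q\omega\,dP_X\le2r$;
2. $|\kappa(x)-1|\le\delta(x):=\sqrt{8r\lambda\omega(x)/N}$;
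3. $|Kf(x)-\kappa(x)f(x)|\le b(x)$ *and* $\int b^2dP_X\le C(h^{2\beta}+h^2m\lambda/n)$.

*Proof.* Fix $Q$. Put $M=M_Q$, $H=\int_Q\phi\phi^\top dP_X$ and $\Sigma=\mathbb EM=\lambda\mathrm{Id}+NH$. The vector $\chi=\Sigma^{-1/2}\phi(X)\mathbf 1\{X\in Q\}$ satisfies $\|\chi\|^2\le1/\lambda$ and $N\mathbb E\chi\chi^\top\preceq\mathrm{Id}$. Hence each entry of
$$\Sigma^{-1/2}(M-\Sigma)\Sigma^{-1/2}\qquad\text{and}\qquad\lambda^{-1/2}\Sigma^{-1/2}(M-\Sigma)$$
is a sum of independent centered terms bounded by $2/\lambda$, with total variance at most $1/\lambda$. By Bernstein's inequality, it exceeds $1/(2r)$ in absolute value with probability at most $2e^{-\lambda/(16r^2)}=2n^{-3}$.

Thus, with probability at least $1-Cn^{-2}$, both matrices have norm at most $1/2$ in every cell. Since $NH-M=\Sigma-M-\lambda\mathrm{Id}$, we then have
$$NH\preceq\Sigma\preceq2M,\qquad\|\Sigma^{-1/2}(NH-M)\|\le2\sqrt\lambda.$$
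Part 1 follows, because its two integrals equal $N^2\phi(x)^\top M^{-1}HM^{-1}\phi(x)$ and $N\operatorname{tr}(M^{-1}H)$.

For $x\in Q$ we have $\|\Sigma^{1/2}M^{-1}\phi(x)\|^2\le2\omega(x)/N$. So, for any $v\in\mathbb R^r$,
$$|K(v^\top\phi)(x)-v^\top\phi(x)|=|\phi(x)^\top M^{-1}(NH-M)v|\le\sqrt{8\lambda\omega(x)/N}\,\|v\|.\tag{6}$$
The constant function $1$ has $\|v\|=\sqrt r$, which gives part 2.

By Taylor's theorem at $x$, on $Q$ the function $f-f(x)$ is within $Ch^\beta$ of a polynomial $v^\top\phi$ with $v^\top\phi(x)=0$ and $\|v\|\le Ch$. Let $\hat P_Q=rM_{00}/N$, where the index $0$ denotes the constant monomial. Then $P_X(Q)\le2\hat P_Q$ and $\sum_Q\hat P_Q=1+rm\lambda/N\le C$. Applying (6) to the polynomial and Cauchy–Schwarz to the remainder gives
$$|Kf(x)-\kappa(x)f(x)|\le b(x):=C\Big(h\,\delta(x)+h^\beta\sqrt{\hat P_Q\,\omega(x)}\Big).$$
Part 1 now gives the bound on $\int b^2dP_X$. ∎

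**Definition A.2.** A pair $(V,\Omega)$, consisting of a random element and an integrable real weight, is *proper* if $B\mapsto\mathbb E[\Omega\mathbf 1\{V\in B\}]$ is a probability measure.

For a proper pair, inequalities between functions of $V$ are preserved under $\mathbb E[\Omega\,\cdot\,]$, even though $\Omega$ may be negative. Proper pairs also compose. Suppose $(V_1,\Omega_1)$ is proper, and $(V_2,\Omega_2)$ is computed from $V_1$ and fresh randomness and is proper for each value of $V_1$. Conditioning shows that $((V_1,V_2),\Omega_1\Omega_2)$ is proper.

**Lemma A.3 (signed estimate of a mean).** *Let $\xi_1,\dots,\xi_l$ be i.i.d. with mean $\mu\in[-A,A]$ and $\mathbb E\xi_1^2\le BA^2$, where $A>0$ and $B\ge1$. From these variables and $A$ one can compute a proper pair with*
$$|V|\le A,\qquad\mathbb E[\Omega|V-\mu|]\le CA/l,\qquad\mathbb E\Omega^2\le(81B)^l.$$

*Proof.* The Jackson kernel is a nonnegative trigonometric polynomial $J(t)=1+2\sum_{j=1}^lc_j\cos jt$ with $\int_{-\pi}^\pi|t|J(t)\,dt\le C/l$ (DeVore and Lorentz, 1993, Chapter 7). Nonnegativity implies $|c_j|\le1$. With $T_j$ the Chebyshev polynomials, put
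$$R_t(u)=1+2\sum_{j=1}^lc_j\cos(jt)\,T_j(u),\qquad\text{so that}\quad R_t(\cos\varphi)=\tfrac12\big(J(t-\varphi)+J(t+\varphi)\big).$$
Draw $\Theta$ uniformly from $[-\pi,\pi]$ and let $V=A\cos\Theta$. Define $\Omega$ by replacing each monomial $u^j$ in $R_\Theta(u)$ with $\prod_{i\le j}(\xi_i/A)$.

Write $\mu=A\cos\varphi$. Then $\mathbb E[\Omega\mid\Theta]=R_\Theta(\cos\varphi)$ is nonnegative with mean one, so the pair is proper. The error bound follows from the moment bound on $J$, because cosine is even, periodic and 1-Lipschitz.

The recursion $T_{j+1}=2uT_j-T_{j-1}$ shows that the absolute coefficients of $T_j$ sum to at most $3^j$. Minkowski's inequality gives $(\mathbb E\Omega^2)^{1/2}\le3^{l+1}B^{l/2}\le9^lB^{l/2}$. ∎

### A.2 Smooth Case: Proof of Theorem 4.3

Condition on pilot covariates satisfying Lemma A.1. Since $0\le F\le1$, the complementary event costs at most $Cn^{-2}$. Let $\mathbb E_t$ denote expectation given the history before step $t$. If $\theta_1=1$, then $s_t\equiv0$ for all $t$ and $S(w_t,0,\cdot)\equiv1$. In either case, Assumption 4.2 therefore covers every function that is smoothed below.

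**Step 1: Reducing the excess risk to block regrets.** Define
$$\Gamma^y_t(x)=g(w_t,s_t(x),x)-s_t',\qquad\Gamma^s_t(x)=y_t(x)\big(1-\theta_1^{-1}S(w_t,s_t(x),x)\big),$$
$$\mathcal R^y(x)=\max_{v\in[0,1]}\sum_t(v-y_t(x))\Gamma^y_t(x),\qquad\mathcal R^s(x)=\max_{v\in[0,1]}\sum_t(s_t(x)-v)\Gamma^s_t(x).$$
Insert the averaged thresholds into the two minimizations that define $F(\bar w)$. Convexity of $g$ gives
$$TF(\bar w)\le\sum_ts_t'+\frac1{\theta_0}\int\Big[\sum_t\Gamma_t^y\Big]_+dP_X=\sum_t\mathcal L(w_t,s'_t,s_t,y_t)+\frac1{\theta_0}\int\mathcal R^y\,dP_X.$$
Let $G_t$ be the direction used in step 2 of the algorithm. We have $\mathcal L(w^*,s'^*,s^*,y_t)\le F^*$. Since $y_t\ge0$, (5) gives
$$\mathcal L(w_t,s_t',s_t,y_t)-F^*\le\langle\mathbb E_tG_t,\mathbf u_t-\mathbf u^*\rangle+\frac1{\theta_0}\int\Gamma^s_t\,(s_t-s^*)\,dP_X.$$
Sum over $t$ and apply (4), using $\|G_t\|\le C$:
$$T\big(\mathbb EF(\bar w)-F^*\big)\le C\sqrt T+\frac1{\theta_0}\int\mathbb E[\mathcal R^y+\mathcal R^s]\,dP_X.\tag{7}$$

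**Step 2: Bounding the regret of one block.** Fix $x$. Let $\hat g_t$ be the quantity multiplying $\alpha$ in the update of $y_t(x)$; it is zero when $X_t$ lies in another cell. The number $s_t(x)$ is determined by the history, so Lemma A.1 yields
$$|\mathbb E_t\hat g_t-\kappa(x)\Gamma^y_t(x)|\le b(x)/\theta_1,\qquad\mathbb E_t\hat g_t^2\le C\omega(x).$$
Put $e_t=\mathbb E_t\hat g_t-\hat g_t$. By (4), for all $v\in[0,1]$,
$$\sum_t(v-y_t(x))\,\mathbb E_t\hat g_t\le\frac1{2\alpha}+\frac\alpha2\sum_t\hat g_t^2+\Big|\sum_te_t\Big|-\sum_ty_t(x)e_t.$$
The last sum has mean zero, and $\mathbb E|\sum_te_t|\le C\sqrt{T\omega(x)}$. If $\delta(x)\le1/2$, then $\kappa(x)\ge1/2$. Since $\kappa(x)$ does not depend on $t$, we may divide by it and obtain
$$\mathbb E\mathcal R^y(x)\le C\Big(\alpha^{-1}+\alpha T\omega(x)+\sqrt{T\omega(x)}+Tb(x)\Big).$$
The direction in the update of $s_t(x)$ satisfies the same two moment bounds, with $\Gamma_t^s$ in place of $\Gamma_t^y$. So the same estimate holds for $\mathcal R^s(x)$. If $\delta(x)>1/2$, both regrets are at most $CT$.

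**Step 3: Integrating over blocks.** Lemma A.1 gives $\int\omega\,dP_X\le2rm$, and hence $P_X(\delta>1/2)\le Cm\lambda/n$. By (7),
$$\mathbb EF(\bar w)-F^*\le C\Big(\sqrt{m/n}+h^\beta+h\sqrt{m\lambda/n}+m\lambda/n\Big).$$
Since $m/n\asymp h^{2\beta}\asymp n^{-2a}$, this is $O(n^{-a})$. ∎

### A.3 Rough Case

If $\theta_1<1$, the tie-breaking perturbation changes $F$ by at most $1/n$. It preserves both assumptions and makes $S(w,\cdot,x)$ $n$-Lipschitz. From now on $\ell$ denotes the perturbed loss, and we put $\mathcal S=\{0,n^{-2},2n^{-2},\dots,1\}$. If $\theta_1=1$, we put $\mathcal S=\{0\}$. In either case, for each $(w,x)$ there is an $s^\circ\in\mathcal S$ with
$$|S(w,s^\circ,x)-\theta_1|\le1/n.\tag{8}$$

Let $k=\lfloor c_0\log n\rfloor$, where $c_0\in(0,1]$ is fixed below. Put $\gamma=2^{-\beta/4}$ and $\tau=h^{3\beta/4}$, and let $I$ be the least integer with $\gamma^{2I}\le1/k$. Then $2^I\le(\log n)^C$.

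For $0\le i\le I$, let $K_i$ be the kernel (3) at side length $2^{-i}h$, with associated functions $\omega_i,\delta_i,b_i$. We condition on the event that Lemma A.1 holds at all these scales. Below, "cell" means a cell of side $h$.

#### A.3.1 The Local Routine

Fix $w$ and a point $x$ in a cell $Q$. A *sample of rate $\nu$* is a Poisson process whose intensity is $\nu P$ restricted to $\{X\in Q\}$. Random thinning splits it into independent samples of any rates that sum to at most $\nu$.

The routine receives a sample of rate $\nu\le n$. We omit the argument $x$ and put $\sigma_i=\sqrt{\omega_i\log n/\nu}$, so that $\delta_i\le C\sigma_i$. For a sample of rate $\nu'$ and a bounded function $\psi$, the statistic
$$\frac1{\nu'}\sum_ZK_i(x,X)\psi(Z)\tag{9}$$
has mean $\mathbb E[K_i(x,X)\psi(Z)]$ and variance
$$\frac1{\nu'}\mathbb E[K_i(x,X)^2\psi(Z)^2]\le\frac{2\omega_i}{\nu'}\sup_{x'\in Q}\mathbb E_{x'}\psi^2.$$

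Let $\Psi$ consist of the functions $\mathbf 1\{\ell\ge s\}$ and $[\ell-s]_+$ for $s\in\mathcal S$. For $\psi\in\Psi$, the function $f_\psi(x')=\mathbb E_{x'}\psi$ lies in $\mathcal H$. Abbreviate $S(s)=S(w,s,x)$ and $D(s,\tilde s)=S(s)-S(\tilde s)$.

**Lemma A.4 (initial estimates).** *From a sample of rate $\nu/3$ one can compute $v_\psi\in[0,1]$ and $\hat D(s,\tilde s)$ such that, with probability at least $1-n^{-2}$, for all $\psi\in\Psi$ and $s,\tilde s\in\mathcal S$,*
$$|v_\psi-f_\psi(x)|\le A_0,\qquad|\hat D(s,\tilde s)-D(s,\tilde s)|\le\tau|D(s,\tilde s)|+\bar\epsilon.$$
*Here $A_0=C(\sigma_0+b_0)$ and $\bar\epsilon=C\big(b_I+\sigma_Ih^{\min(\beta,1)/2}+\sigma_I^2/\tau\big)$.*

*Proof.* Split the sample into $\lceil64\log n\rceil$ parts of equal rate and take medians of the statistics (9). By Chebyshev's and Hoeffding's inequalities, a median differs from the mean of (9) by more than twice the standard deviation of (9) with probability at most $n^{-8}$. We need $O(n^4)$ medians, so a union bound applies.

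For $v_\psi$, use $K_0$ and project onto $[0,1]$. The bias is at most $b_0+\delta_0$, and the standard deviation is at most $C\sigma_0$.

For $\hat D$, use $K_I$ and $\psi=\mathbf 1\{\ell\ge s\}-\mathbf 1\{\ell\ge\tilde s\}$. The bias is at most $2b_I+\delta_I|D|$. On $Q$ we have $\mathbb E_{x'}\psi^2\le|D|+Ch^{\min(\beta,1)}$. Since $|D|\le1$, it follows that
$$|\hat D-D|\le2b_I+C\sigma_I\sqrt{|D|}+C\sigma_Ih^{\min(\beta,1)/2}.$$
Finally, $C\sigma_I\sqrt{|D|}\le\tau|D|+C^2\sigma_I^2/(4\tau)$. ∎

Define the computable quantities
$$\epsilon_i=b_i+\delta_iA_0,\qquad A=A_0+\sum_{i=0}^I\big(\gamma^{-2(i+1)}\epsilon_i+2^{-di}\sigma_i\big).$$
The next lemma debiases one scale at a time. Finer scales are noisier, but their signal is smaller, so lower polynomial degrees suffice there.

**Lemma A.5 (multiscale signed estimate).** *Let $\psi\in\Psi$ and $v\in[0,1]$ satisfy $|v-f_\psi(x)|\le A_0$. From a fresh sample of rate $\nu/3$ one can compute a proper pair with*
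$$\mathbb E[\Omega|V-f_\psi(x)|]\le CA/k,\qquad\mathbb E\Omega^2\le e^{C_1k},$$
*where $C_1$ depends only on $\beta$ and $d$.*

*Proof.* Write $f=f_\psi$ and $K_{-1}=0$, and put $\mu_i=(K_i-K_{i-1})(f-v)(x)$. Lemma A.1 gives $|K_i(f-v)(x)-(f(x)-v)|\le\epsilon_i$. Hence $|\mu_0|\le A_0+\epsilon_0$ and $|\mu_i|\le\epsilon_i+\epsilon_{i-1}$ for $i\ge1$. By the definition of $A$,
$$|\mu_i|\le A\gamma^{2i},\qquad\Big|f(x)-v-\sum_{i=0}^I\mu_i\Big|\le\epsilon_I\le A/k.$$

Give scale $i$ a fraction $2^{-i-1}$ of the rate, and split it into $l_i=\lceil k\gamma^i\rceil\le k$ equal parts. On each part, compute (9) with the kernel $K_i-K_{i-1}$ and the function $\psi-v$. This produces $l_i$ i.i.d. variables with mean $\mu_i$. With $\omega_{-1}=0$, their variance is at most
$$\frac{3\cdot2^{i+1}k}{\nu}\cdot4(\omega_i+\omega_{i-1})\le48\cdot2^{(2d+1)i}A^2.$$
Apply Lemma A.3 with range $A\gamma^{2i}$ and $B_i=49\cdot2^{(2d+1+\beta)i}$. We obtain independent proper pairs $(V_i,\Omega_i)$. The pair $V=v+\sum_iV_i$, $\Omega=\prod_i\Omega_i$ is then proper, and
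$$\mathbb E[\Omega|V-f(x)|]\le\frac Ak+C\sum_i\frac{A\gamma^{2i}}{k\gamma^i}\le\frac{CA}k.$$
Since $k\gamma^I\ge\gamma\sqrt k\ge1$, we have $l_i\le2k\gamma^i$. Therefore $\log\mathbb E\Omega^2\le\sum_i2k\gamma^i\log(81B_i)\le C_1k$. ∎

Fix $c_0=\min\{1,\zeta/(2C_1)\}$.

> **Routine $\mathrm{Local}$.** Split the sample into three parts of rate $\nu/3$.
>
> 1. Apply Lemma A.4 to the first part. Choose $s_0\in\mathcal S$ minimizing $|1+\hat D(s,0)-\theta_1|$.
> 2. Apply Lemma A.5 to the second part, with $\psi=\mathbf 1\{\ell\ge s_0\}$ and $v=v_\psi$, obtaining $(V',\Omega')$. Choose $\hat s\in\mathcal S$ minimizing $|V'+\hat D(s,s_0)-\theta_1|$.
> 3. Apply Lemma A.5 to the third part, with $\psi=[\ell-\hat s]_+$ and $v=v_\psi$, obtaining $(V'',\Omega'')$.
>
> Return $\hat s$, $\hat\rho=\hat s+V''/\theta_1$ and $\Omega=\Omega'\Omega''$.

Ties are broken by taking the smallest minimizer. The routine is well defined even if the event of Lemma A.4 fails.

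**Lemma A.6.** *Condition on a first part for which the bounds of Lemma A.4 hold. Then $((\hat s,\hat\rho),\Omega)$ is proper, $\mathbb E\Omega^2\le n^\zeta$, and*
$$\mathbb E\big[\Omega\big(|S(\hat s)-\theta_1|+|\hat\rho-\rho(w,x)|\big)\big]\le\mathcal E:=C\big(A/k+\bar\epsilon+\tau^2+1/n\big).$$

*Proof.* Properness follows by composition, and $\mathbb E\Omega^2\le e^{2C_1k}\le n^\zeta$.

Since $S(0)=1$, the quantity $1+\hat D(s,0)$ is within $\tau+\bar\epsilon$ of $S(s)$. Comparing with $s^\circ$ from (8) gives $|S(s_0)-\theta_1|\le2(\tau+\bar\epsilon)+1/n$. For every $s\in\mathcal S$,
$$|V'+\hat D(s,s_0)-S(s)|\le|V'-S(s_0)|+\bar\epsilon+\tau|S(s)-\theta_1|+\tau|S(s_0)-\theta_1|.$$
Use this at $\hat s$ and at $s^\circ$. The minimality of $\hat s$ and $\tau\le1/2$ give
$$|S(\hat s)-\theta_1|\le4|V'-S(s_0)|+C(\bar\epsilon+\tau^2+1/n).$$
By (5), $0\le g(w,\hat s,x)-\rho(w,x)\le|S(\hat s)-\theta_1|/\theta_1$. Hence
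$$\theta_1|\hat\rho-\rho(w,x)|\le\big|V''-\mathbb E_x[\ell-\hat s]_+\big|+|S(\hat s)-\theta_1|.$$
The last two displays are inequalities between functions of $(V',V'')$. Integrate them with weight $\Omega$ and apply Lemma A.5. ∎

#### A.3.2 Proof of Theorem 4.4

We have $\sum_{j\le T}\nu_j\le3n/16$ and $T\le n/4$. So the data run out with probability at most $e^{-cn}$, and we may analyze the algorithm with an unlimited supply.

The restrictions of the batches to the cells are independent Poisson processes. Each is used at most once, and the one used at step $t$ is determined by $X_1,\dots,X_t$. Given the history and $X_t$, the routine therefore receives a fresh sample of rate $\nu_{j_t}$, independent of $Z_t$.

**Step 1: The direction is an approximate subgradient.** Put
$$\Phi_x(\mathbf u)=s'+\theta_0^{-1}[\rho(w,x)-s']_+,\qquad\Phi=\int\Phi_x\,dP_X.$$
The function $\Phi$ is convex, with $F(w)\le\Phi(w,s')$ and $\Phi(\mathbf u^*)=F^*$.

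Condition on the history and on $X_t=x$. Take any values $(\hat s,\hat\rho)$, and let $y=\mathbf 1\{\hat\rho>s'_t\}$, $\rho_t=\rho(w_t,x)$ and $\rho^*=\rho(w^*,x)$. Then
$$[\rho_t-s_t']_+\le y(\rho_t-s_t')+|\hat\rho-\rho_t|,\qquad[\rho^*-s'^*]_+\ge y(\rho^*-s'^*).$$
Moreover, $\rho_t-\rho^*\le g(w_t,\hat s,x)-g(w^*,s^*(x),x)$. Applying (5) to this difference gives
$$\Phi_x(\mathbf u_t)-\Phi_x(\mathbf u^*)\le\big\langle\mathbb E_xG(w_t,\hat s,y;Z),\mathbf u_t-\mathbf u^*\big\rangle+C\big(|S(\hat s)-\theta_1|+|\hat\rho-\rho_t|\big).$$

On the event of Lemma A.4, integrate this with weight $\Omega$ and use Lemma A.6. Since $|\Omega-\bar\Omega|\le\Omega^2/n$, clipping changes the inner-product term by at most $Cn^{\zeta-1}$. The failure event has probability at most $n^{-2}$ and $|\bar\Omega|\le n$, so it contributes at most $C/n$.

Let $\hat G_t$ be the weighted direction used by the algorithm, and let $\mathcal E_t$ be the value of $\mathcal E$ at step $t$. We have shown that
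$$\mathbb E\Phi(\mathbf u_t)-F^*\le\mathbb E\langle\hat G_t,\mathbf u_t-\mathbf u^*\rangle+C\,\mathbb E\mathcal E_t+Cn^{\zeta-1}.\tag{10}$$
The same case distinction gives $\mathbb E\|\hat G_t\|^2\le C(n^\zeta+1)$.

**Step 2: Averaging the local error.** Given $X_t\in Q$, the variable $j_t-1$ is binomial with mean at most $TP_X(Q)$. Therefore
$$\mathbb E[1/\nu_{j_t}\mid X_t]\le16\big(1+TP_X(Q)\log n\big)/n.$$
Each cell contains $2^{di}$ cubes of scale $i$, so $\int_Q\omega_i\,dP_X\le2r\,2^{di}$. Summing over cells,
$$\mathbb E\sigma_i^2\le C2^{di}\,\frac{(m+T\log n)\log n}n\le C2^{di}h^{2\beta}.$$
Recall that $2^I\le(\log n)^C$, whereas $h$ is polynomially small in $n$. Lemma A.1 and Cauchy–Schwarz then give, for $i\le I$,
$$(\mathbb Eb_i^2)^{1/2}\le Ch^\beta\gamma^{4i},\qquad\mathbb EA_0^2\le Ch^{2\beta},\qquad\mathbb E[\delta_iA_0]\le C2^{di/2}h^{2\beta}\le Ch^\beta\gamma^{4i}.$$
Summing geometric series yields $\mathbb EA\le Ch^\beta$. Similarly,
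$$\mathbb E\bar\epsilon\le Ch^\beta\gamma^{4I}+(\log n)^C\big(h^{\beta+\min(\beta,1)/2}+h^{5\beta/4}\big)\le Ch^\beta/k.$$
Since $\tau^2=h^{3\beta/2}$, we conclude that $\mathbb E\mathcal E_t\le Ch^\beta/k$.

**Step 3: Summing over steps.** Average (10) over $t$, and use (4) and the convexity of $\Phi$:
$$\mathbb EF(\bar w)-F^*\le C\Big(\sqrt{n^\zeta/T}+h^\beta/k+n^{\zeta-1}\Big).$$
Here $n^\zeta/T\le n^{-2a-\zeta}(\log n)^C$ and $n^{\zeta-1}\le n^{-1/2}$. The dominant term is $h^\beta/k\asymp n^{-a}(\log n)^{a-1}$. It also absorbs the perturbation and the excluded events. ∎

### A.4 Lower Bounds: Proof of Theorem 4.5

**Step 1: A common family of instances.** Let $X$ be uniform. Fix a nonzero $C^\infty$ function $\psi$ supported in the open unit cube, with $|\psi|\le1$, $\int\psi=0$, and support of volume at most $\min(\theta_0,1-\theta_0)$. For the cells $Q_1,\dots,Q_m$ of side $h$ and for $v\in[-1,1]^m$, put
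$$\psi_j(x)=\psi\big((x-x_{Q_j})/h\big),\qquad f_v=\Delta\sum_jv_j\psi_j,\qquad\Delta=c_1h^\beta,$$
where $c_1\le e^{-3/2}$ is a small constant.

The label is $Y=(B,J,U)$. The sign $B\in\{-1,1\}$ has conditional mean $f_v(X)$. The variable $J$ is Bernoulli$(\theta_1)$, and $U$ has a fixed $C^\infty$ density on $\mathbb R$ supported in $[0,1]$. Both $J$ and $U$ are independent of everything else. For a linear map $\Lambda:\mathcal W\to[-1,1]^m$, define
$$\ell(w;Z)=\tfrac16\big(1-f_{\Lambda(w)}(X)+J(2+B)+U\big)\in[0,1].$$
This loss does not depend on $v$. It is affine in $w$, with gradient norm at most $\Delta\max_j\|\nabla\Lambda_j\|$.

We check Assumption 4.2. The function $S(w,s,x)$ is a sum of three terms, one for each value of $J(2+B)$. Each term is an affine function of $f_v(x)$ times a translate of the survival function of $U$, evaluated at $f_{\Lambda(w)}(x)$. So $S(w,s,\cdot)$ has oscillation at most $Cc_1h^\beta$, and its derivatives of order $1\le j\le\bar\beta+1$ are bounded by $Cc_1h^{\beta-j}$. Considering $\|x-x'\|\le h$ and $\|x-x'\|>h$ separately shows that it lies in $\mathcal H$ when $c_1$ is small. Integrating over $s$ gives the same conclusion for the conditional mean.

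Given $X$, the upper $\theta_1$-tail of the loss is the event $J=1$. Hence
$$\rho(w,x)=\rho_0+\tfrac16f_{v-\Lambda(w)}(x),\qquad\rho_0=(3+\mathbb EU)/6.$$
By the condition on the support of $\psi$, the number $\rho_0$ is a $(1-\theta_0)$-quantile of $\rho(w,X)$. Using $\int\psi=0$, we obtain
$$F(w)=\rho_0+\frac{\Delta\|\psi\|_1}{12\theta_0}\cdot\frac1m\sum_{j=1}^m|v_j-\Lambda_j(w)|.\tag{11}$$

**Step 2: Proof of part 1.** We use Assouad's argument. Take $h^{-1}=\lceil n^{1/(2\beta+d)}\rceil$, $\mathcal W=[-m^{-1/2},m^{-1/2}]^m$ and $\Lambda(w)=\sqrt m\,w$. Since $d\le2\beta$, we have $\Delta\sqrt m=c_1h^{\beta-d/2}\le1$, so Assumption 4.1 holds. Also $F^*=\rho_0$.

Draw $v$ uniformly from $\{-1,1\}^m$. Two values of $v$ that differ in one coordinate give data laws with Kullback–Leibler divergence at most $Cn\Delta^2/m\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Since $|1-u|+|-1-u|\ge2$ for all $u$, every estimator has $\mathbb E|v_j-\Lambda_j(\hat w)|\ge1/2$ for each $j$. By (11), its average excess risk is at least $c\Delta\asymp n^{-a}$.

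**Step 3: Two priors with equal moments and different medians.** Let $k=\lceil\log n\rceil$ and $t=\sin(1/(2k))$. Bernstein's inequality states that a trigonometric polynomial of degree $k$ has derivative at most $k$ times its supremum norm. Applying it to $u\mapsto R(\sin u)$ gives
$$|R(t)|\le\tfrac12\max_{[-1,1]}|R|$$
for every odd polynomial $R$ of degree at most $k$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[-1,1]$, of total variation norm at most $1/2$, with $R(t)=\int R\,d\sigma$ for all such $R$. Add together a unit mass at $t$, the measure $\sigma^-$, and the reflection of $\sigma^+$ about zero. Normalize the sum to a probability measure $\pi_+$.

Then $\pi_+(\{t\})\ge2/3$, and all odd moments of $\pi_+$ up to order $k$ vanish. Its reflection $\pi_-$ therefore has the same moments up to order $k$.

**Step 4: Proof of part 2.** Take $h^{-1}=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$, $\mathcal W=[-1,1]$ and $\Lambda_j(w)=w$. Assumption 4.1 holds, and $n\Delta^2/m\le c_1^2\log n\le k/e^3$. Draw the $v_j$ independently from $\pi_+$ under one hypothesis, and from $\pi_-$ under the other.

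Condition on the covariates, and let $N_j$ of them lie in $Q_j$. The signs in different cells are independent. Given $v_j$, the likelihood of the signs in $Q_j$, relative to uniform signs, is
$$\prod_{i:X_i\in Q_j}\big(1+\Delta v_j\psi_j(X_i)B_i\big)=\sum_Ev_j^{|E|}\prod_{i\in E}\Delta\psi_j(X_i)B_i,$$
where $E$ ranges over subsets of the indices in that cell.

The products $\prod_{i\in E}B_i$ are orthonormal under uniform signs. After averaging over $v_j$, the terms with $|E|\le k$ agree under the two priors. By Cauchy–Schwarz, the total variation distance in this cell is at most $\big(\sum_{l>k}\binom{N_j}l\Delta^{2l}\big)^{1/2}$. Since $\mathbb E\binom{N_j}l\le(n/m)^l/l!$, the distance between the two laws of the whole sample is at most
$$m\Big(\sum_{l>k}\frac{(k/e^3)^l}{l!}\Big)^{1/2}\le me^{-k}=o(1).$$
Consequently, every estimator satisfies $\mathbb P_+(\hat w\le0)+\mathbb P_-(\hat w\ge0)\ge1-o(1)$.

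Under $\pi_+$, with probability $1-o(1)$, at least $3m/5$ of the $v_j$ equal $t$. On that event, every $w\le0$ satisfies
$$\frac1m\sum_j\big(|v_j-w|-|v_j-t|\big)\ge\Big(\frac35-\frac25\Big)(t-w)\ge\frac t5.$$
The symmetric statement holds under $\pi_-$ for $w\ge0$. By (11), under one of the two priors the expected excess risk is at least
$$c\,\Delta t\asymp\frac{(\log n/n)^a}{\log n}=n^{-a}(\log n)^{a-1}.\qquad∎$$
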